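# One-Hot Codes with a Class-Free Remainder: Exact Class Removal from True Posteriors and Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Class rectification gives each class a coordinate of an embedding, in the hope that deleting those coordinates removes the classes. Orthogonal class means do not guarantee this. We show that exact removal is possible for any $k$ class distributions, however much they overlap. A randomized map that never sees the label splits an embedded point into a one-hot vector of length $k$ and a remainder. Together they determine the point, and the remainder is statistically independent of the label. The map has a closed form in terms of the true class posteriors.

Given exact posteriors, unlabeled samples, and a lower bound $\kappa>0$ on the eigenvalues of the posterior confusion matrix, such a splitting can be computed from $O(k^2\kappa^{-3}\log(k/\kappa))$ samples per input in expectation, in any dimension. The class-averaged error of the one-hot vector is at most $3/2$ times the Bayes error, and we determine the whole worst-case accuracy curve as $k\to\infty$. For atomless distributions there is also a deterministic, generally discontinuous, splitting. In contrast, if every pair of classes must be removable by deleting just its two coordinates, then reading off the largest coordinate can be forced down to accuracy $O(1/(k\varepsilon))$ at Bayes error $\varepsilon$.

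## 1 Introduction

A representation is easy to audit when its class information sits in named coordinates. One can read those coordinates to classify a point, or delete them before passing the point to a model that should not know the class.

The paper *One-Hot Encoding Strikes Back*, which we call the ICR paper, pursues this goal. Building on Dev et al. (2021) and Aboagye et al. (2023), it rotates an embedding until the class means lie on coordinate axes, with guarantees for classes in disjoint cones. It then proposes to remove a protected class by ignoring its coordinate. Means do not settle whether this works. Two classes may have means $e_1$ and $e_2$ and still be told apart by the spread of a third coordinate. Linear concept erasure (Belrose et al., 2023) has the same limitation.

We ask for the full statistical version of the goal. Without seeing the label, we want to rewrite a point as a one-hot code and a remainder so that (a) nothing is lost, (b) the remainder is independent of the label, and (c) the code predicts the label well.

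Several works address parts of this question. Jacobsen et al. (2019) train invertible networks toward such a split. Chowdhury et al. (2025) construct perfect erasers for classes with finite, disjoint supports. Simai et al. (2026) study erased representations from which the input can be rebuilt given the true label. Saillenfest (2026) uses one bijection per class, and approximates a label-free map by routing with a classifier. The functional representation lemma (El Gamal & Kim, 2011) also uses the label.

The closest earlier work is by Rassouli & Gündüz (2021). For a known distribution on a finite alphabet, they express label-free perfect privacy as a linear program over a polytope whose vertices have at most $k$ nonzero entries. This gives (a) and (b) in that setting. It needs the whole distribution written down, which is not possible for a high-dimensional embedding, and it does not address (c).

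We prove the following.

1. For arbitrary class distributions, a closed-form randomized rule based on the true posteriors achieves (a) and (b). The remainder can be made to contain any prescribed feature that is computed without the label and is independent of it.

2. Given exact posteriors and an eigenvalue bound (Assumption 1), (a) and (b) can be achieved from unlabeled samples in expected polynomial time, counting real arithmetic operations. The leakage is exactly zero, although the algorithm never learns the data distribution.

3. The code can be given at most $3/2$ times the Bayes error, averaged over classes. This constant, and the full accuracy curve, are optimal as $k\to\infty$. For atomless distributions a deterministic map attains (a), (b) and the same accuracy bound.

4. No comparable accuracy is possible in general if pairs of class coordinates must be removable separately.

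**Example Uses.** Take two equally likely classes, hamster and rabbit, and an image that is a hamster with posterior probability $0.9$. We draw one decoy from the unlabeled images that lean toward rabbit, with probability proportional to how far they lean. Images that lean toward rabbit are treated symmetrically. The remainder is the pair of images, and the code says which one is real.

Suppose the decoy has hamster probability $0.3$. By Bayes' rule, an observer who sees only the pair gives the first image probability $1/3$ of being real. Their probability for hamster is $\frac13(0.9)+\frac23(0.3)=\frac12$, so they have learned nothing about the class.

With 100 classes and Bayes accuracy 75%, our code has accuracy at least 62.5%. If every pair of classes had to be separately removable, the best possible accuracy could be below 6.1%.

## 2 Algorithmic Framework

Let the label $Y$ be uniform on $[k]$, with $k\ge2$. Given $Y=j$, the embedded point $X\in\mathbb R^d$ has law $P_j$. Write $\lambda$ for the law of $X$. Independence from the label does not depend on the class frequencies, so the uniform prior only means that accuracies are averaged over classes.

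Let $p(x)\in\mathbb R^k$ be the vector of posterior class probabilities, and set
$$\pi=(1/k,\dots,1/k),\qquad v(x)=p(x)-\pi,\qquad \alpha=\mathbb E\max_j p_j(X).$$
Then $\|v\|\le1$, $\mathbb E\,v(X)=0$, and $\alpha$ is the Bayes accuracy. Let $V$ be the linear span of the support of $v(X)$, and $n=\dim V\le k-1$. We assume $n\ge1$, since otherwise $X$ is already independent of $Y$. We abbreviate $v(x_i)$ to $v_i$.

A random variable $Z$ is *label-free* if it is computed from $X$ and randomness independent of $(X,Y)$. Its values may lie in any standard Borel space. For such $Z$ we have $\Pr(Y=\cdot\mid Z)=\mathbb E[p(X)\mid Z]$, so
$$Z\text{ is independent of }Y\iff \mathbb E[v(X)\mid Z]=0. \tag{1}$$

**One-hot splittings.** A *one-hot splitting* is a label-free pair $(T,Z)$, with $T\in[k]$, that is

- *lossless:* $X=R_T(Z)$ almost surely, for some Borel maps $R_1,\dots,R_k$; and
- *class-free:* $Z$ is independent of $Y$.

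The code is the vector $e_T$, the remainder is $Z$, and the accuracy is $\Pr(T=Y)$. Deleting the code lowers the mutual information with any other variable by at most $\log k$. If the confusion matrix $C_{ij}=\Pr(T=i\mid Y=j)$ is invertible, the equivalent code $C^{-1}e_T$ has class means exactly $e_1,\dots,e_k$.

We build splittings in two phases.

**Phase 1: Lineups.** We hide $X$ at a position $I$ in a list $Z$ of at most $k$ points $z_i$ with weights $\beta_i$. We call $(I,Z)$ a *lineup* if it is label-free and
$$X=z_I,\qquad \Pr(I=i\mid Z)=\beta_i,\qquad \sum_i\beta_i v(z_i)=0. \tag{2}$$
By (1), a lineup is a one-hot splitting. Finding decoys and weights that satisfy the last equation is easy. The difficulty is to make those weights the true conditional probabilities. We give two methods.

*Volume Lineup (VL).* For points $x_0,\dots,x_n$, let $D_i$ be the absolute determinant, in $V$, of the $n$ vectors $v_l$ with $l\ne i$. Then $D_i\le1$. For $\xi\in V$, let $\chi=1$ if $t\xi$ lies in the interior of $\operatorname{conv}(v_0,\dots,v_n)$ for all small $t>0$, and let $\chi=0$ otherwise. Thus $\chi$ tests whether the simplex contains the origin, and $\xi$ breaks ties. When $\chi=1$, the origin has barycentric coordinates $D_i/\sum_lD_l$.

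**Algorithm 1** VolumeLineup($x_0$)

---
1. Draw $x_1,\dots,x_n$ independently from $\lambda$, and a standard Gaussian $\xi\in V$.
2. With probability $D_0\chi$ continue. Otherwise return to line 1.
3. Give $x_i$ the weight $D_i/\sum_lD_l$, and shuffle the weighted points uniformly.
4. Return the position $I$ of $x_0$ and the list $Z$.
---

For $n=1$ this is the classical representation of a centered law as a mixture of two-point laws (Breiman, 1968). For finite data in general position, the lineup probabilities are Warren's (1996) barycentric coordinates on the polytope of Rassouli and Gündüz. Related determinant weights appear in Ermakov & Zolotukhin (1960), where they yield signed quadrature rules, and in Niazadeh et al. (2021).

*Batch Lineup (BL).* Line 2 of VL may succeed with probability exponentially small in $k$. Our second method avoids this under one assumption. The *posterior confusion matrix* is
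$$K_{ij}=\mathbb E[p_i(X)\mid Y=j]=k\,\mathbb E[p_i(X)p_j(X)].$$
It is symmetric and doubly stochastic.

**Assumption 1** *A number $\kappa>0$ is known such that all eigenvalues of $K$ are at least $\kappa$.*

Such a number exists exactly when the $P_j$ are linearly independent. By Gershgorin's theorem, $\kappa=1/2$ works if every class gives its own label average posterior at least $3/4$. The supports of the classes may coincide.

Put $\gamma=\kappa/k$ and $N=\lceil C_0k\kappa^{-2}\ln(k/\kappa)\rceil$, where $C_0$ is a large absolute constant. A *batch* consists of $2N$ independent samples from $\lambda$, in two halves of size $N$. For an index $i$ in a half $H$, define, on $V$,
$$\hat\Sigma_H=\frac1N\sum_{l\in H}v_lv_l^\top,\qquad b_i=\hat\Sigma_H^{-1}v_i,\qquad u_i=1-\Big\langle b_i,\frac1N\sum_{l\notin H}v_l\Big\rangle .$$
The batch is *good* if $\hat\Sigma_H\succeq\frac\gamma2\mathrm{Id}$ for both halves and all $u_i$ lie in $[7/8,9/8]$. For a bad batch we instead set every $u_i=0$. Let $q$ be the probability that a batch is good.

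The $u_i$ are a split-sample form of the calibration weights of survey sampling (Deville & Särndal, 1992). They balance the batch, but they favor some inputs over others. We cancel this bias with a second batch $B'$, with weights $u_i'$ and with $\bar v'$ the mean of its vectors $v_i'$.

Say that $B'$ *overflows* a good batch $B$ if $|\langle b_i,\bar v'\rangle|>1/8$ for some index $i$ of $B$. Let $o(B)$ be the probability of this given $B$. If $B$ is bad, all $4N$ points get weight zero. Otherwise the points of $B$ and $B'$ get the weights
$$w_i=s\,u_i-2\langle b_i,\bar v'\rangle,\qquad w_i'=2-u_i',\qquad\text{where } s=1-\frac\zeta2+\frac5\gamma\mathbf 1[B'\text{ overflows }B]. \tag{3}$$
Here $\zeta\in\{0,1\}$ is a coin, independent of $B'$ given $B$, with bias
$$\mathbb E[\zeta\mid B]=2(1-q)+\frac{10}\gamma\,o(B). \tag{4}$$
The algorithm knows neither $q$ nor $o(B)$. It flips this coin exactly with a Bernoulli factory (Appendix A).

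**Algorithm 2** BatchLineup($x$)

---
1. Draw batches $B,B'$. Choose one of their $4N$ positions $I$ uniformly, and overwrite it with $x$.
2. Compute the weights (3).
3. With probability $\gamma/11$ times the weight of position $I$ continue. Otherwise return to line 1.
4. Normalize the weights, thin the list to at most $k$ points (Algorithm 3), and return $(I,Z)$.
---

**Phase 2: Matching positions to classes.** Let $(I,Z)$ be any one-hot splitting, with $z_i=R_i(Z)$ and $\beta_i=\Pr(I=i\mid Z)$. Unused positions have weight zero. Choose a permutation $\sigma$, depending only on $Z$, that maximizes $\sum_i\beta_ip_{\sigma(i)}(z_i)$. Output $T=\sigma(I)$. Then $(T,Z)$ is again a one-hot splitting, and position $j$ now stands for class $j$.

### 2.1 Properties of VL and BL

We state the guarantees here and prove them in Appendix B. The first places no condition on the classes.

**Theorem 1 (Exactness of VL)** *For any $P_1,\dots,P_k$, Algorithm 1, run with the true posteriors, stops almost surely and returns a lineup.*

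*Proof Sketch.* The key fact is that line 2 succeeds with the same probability for every input. As $-v_0$ moves, it enters and leaves the cone spanned by the decoys. At each wall of the cone the net change is linear in the decoy opposite that wall, so it averages to zero. $\square$

Independent decoys hide other attributes of $X$ along with its class. To protect an attribute, we draw decoys that share it.

**Corollary 2 (Keeping other features)** *If $W$ is label-free and independent of $Y$, then there is a one-hot splitting whose remainder contains $W$.*

Thus the output of any label-free perfect eraser can be completed to a lossless representation. Next we turn to efficiency.

**Theorem 3 (Exactness and cost of BL)** *Under Assumption 1, Algorithm 2, run with the true posteriors, returns a lineup. For every input, its expected number of unlabeled samples and posterior evaluations is $O(k^2\kappa^{-3}\log(k/\kappa))$. The expected number of further real arithmetic operations, including Phase 2, is $O(k^2)$ times this bound.*

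*Proof Sketch.* The coin makes $\mathbb E[s\mid B]=q$. Any excess weight that an input receives in $B$ is then withheld from it in $B'$. Again all inputs are accepted with the same probability. $\square$

Having only $k$ positions forces the code to be informative. Define
$$\psi(\alpha)=\max_{m=1,2,\dots}\frac{(2m+1)\alpha-1}{m(m+1)}\qquad(0<\alpha\le1).$$
This is the piecewise linear function through the points $(1/m,1/m^2)$.

**Theorem 4 (Accuracy)** *After Phase 2, every one-hot splitting has accuracy at least $\psi(\alpha)$. In particular, $\Pr(T\ne Y)\le\frac32(1-\alpha)$.*

*Proof Sketch.* Each position would like to predict its most probable class. There are only $k$ positions, so whenever two want the same class, another class is wanted by none. That class already counts toward the Bayes error. $\square$

Randomness can be avoided when no single point has positive probability. This is an existence result, with no claim of efficiency or continuity.

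**Theorem 5 (Deterministic splitting)** *If the $P_j$ are atomless, there is a one-hot splitting in which $T$ and $Z$ are Borel functions of $X$, the remainder $Z$ is uniform on $[0,1]$ under every class, and the accuracy is at least $\psi(\alpha)$.*

*Proof Sketch.* We find at most $k$ small sets whose posteriors surround $\pi$. We sweep through them together, at speeds that consume all classes equally fast, and let $Z$ be the time at which a point is swept. What is left is still balanced, so we can repeat. $\square$

## 3 Limits

We report no experiments. This section tests the guarantees against worst-case instances. The two theorems are proved in Appendix C.

### 3.1 Worst-Case Accuracy

**Theorem 6 (Optimality)** *For all integers $2\le h\le k$, there are $k$ atomless classes with $\alpha=h/k$ on which every one-hot splitting, randomized or not, has accuracy at most $\psi(\alpha)+2/k$. On these classes, no label-free, lossless and class-free pair $(T,Z)$ uses fewer than $k$ values of $T$.*

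So $\psi$ is the exact worst-case curve as $k\to\infty$. Taking $h=k/2$ shows that $3/2$ is the best constant valid for all $k$.

### 3.2 Removing Only Some Classes

Our code is deleted as a whole. The ICR paper also envisions deleting a few coordinates, such as "man" and "woman", while keeping the others.

Call a label-free random vector $S\in\mathbb R^k$ *selective* if, for all $i\ne j$, deleting coordinates $i$ and $j$ leaves a vector with the same law under class $i$ as under class $j$. It need not be lossless. It predicts the index of its largest coordinate, with ties going to the smaller index.

**Theorem 7 (Selective codes)** *Let $0<\varepsilon<1/2$.*

1. *The confusion matrix $C$ of every selective code satisfies $\sum_i\max_{j\ne i}C_{ij}\le 2k/(k-1)$.*
2. *For even $k$, there are classes on which the Bayes rule has error $\varepsilon$ in each class, while every selective code has accuracy at most $\frac{2(1-\varepsilon)}{(k-1)\varepsilon}$.*
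3. *If some classifier has error at most $\varepsilon$ in each class, then some selective code has accuracy $\frac{1-\varepsilon}{1+(k-2)\varepsilon}$.*

For even $k$, the worst-case accuracy is therefore $\Theta(1/(1+k\varepsilon))$.

### 3.3 Estimated Posteriors

Suppose we only have probability scores $\hat p$, with $\mathbb E\,\hat p(X)=\pi$. They are the true posteriors of an artificial label drawn from $\hat p(X)$. Running VL on them, or BL if Assumption 1 holds for them, gives a lossless pair with $\mathbb E[\hat p(X)\mid Z]=\pi$. Jensen's inequality then bounds the leakage:
$$\mathbb E\,\|\Pr(Y=\cdot\mid Z)-\pi\|_1\le\mathbb E\,\|p(X)-\hat p(X)\|_1 .$$
This bound has no sampling term and no dependence on the dimension.

## 4 Conclusion & Discussion

Given the true posteriors, any $k$-class embedding can be rewritten, without its label and without loss, as a one-hot code and a remainder that is independent of the class. The worst-case price is a factor $3/2$ in error. Under Assumption 1, unlabeled samples suffice to do this exactly in expected polynomial time. Theorem 7 shows that the code should in general be treated as a single block, since separately removable coordinates can cost almost all of the accuracy.

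Unlike ICR, our maps do not preserve the geometry of the embedding, beyond what is kept through Corollary 2. That corollary requires sampling conditionally on the kept feature. It would be useful to obtain geometric guarantees from unconditional samples, and to know whether the factor $k^2$ in Theorem 3 can be made nearly linear.

## A Standard Tools and Thinning

We use three published results.

- **Linear Bernoulli factory** (Huber, 2016). Let $A>1$ be known. From independent flips of a coin with unknown bias $\theta\le1/(2A)$, one can produce a flip with bias exactly $A\theta$, using $O(A)$ flips and operations in expectation.
- **Bernstein's inequality.** The mean of $N$ independent centered variables, bounded by $b$ in absolute value and with variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-Nt^2/(2\sigma^2+2bt/3))$.
- **Matrix Chernoff bound** (Tropp, 2012). Let $v_1,\dots,v_N$ be i.i.d. in a space of dimension at most $k$, with $\|v_i\|\le1$ and $\mathbb E\,v_iv_i^\top\succeq\gamma\,\mathrm{Id}$. Then $\frac1N\sum_i v_iv_i^\top\succeq\frac\gamma2\mathrm{Id}$ except with probability at most $ke^{-N\gamma/8}$.

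The thinning procedure is the random walk of the cube method (Deville & Tillé, 2004), tilted so that the real point survives.

**Algorithm 3** Thin(points $z_i$, weights $\beta$, position $I$)

---
1. If $\beta$ has at most $k$ positive entries, discard the other positions, renumber, and return.
2. Without looking at $I$, find $\Delta\ne0$, supported on $k+1$ positions of positive weight, with $\sum_i\Delta_ip(z_i)=0$.
3. Let $\beta^+,\beta^-$ be the endpoints of the segment of nonnegative vectors on the line $\beta+\mathbb R\Delta$. Write $\beta=\theta\beta^++(1-\theta)\beta^-$.
4. With probability $\theta\beta_I^+/\beta_I$ replace $\beta$ by $\beta^+$, and otherwise by $\beta^-$. Return to line 1.
---

**Lemma 8** *If a list of $m$ points satisfies (2), then so does the output of Algorithm 3. The algorithm takes $O(mk^3)$ operations.*

*Proof.* Summing coordinates in line 2 gives $\sum_i\Delta_i=0$. So the segment is bounded and $\beta^\pm$ are probability vectors. Both satisfy $\sum_i\beta^\pm_iv(z_i)=0$, and both have smaller support than $\beta$.

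Suppose $I$ has conditional law $\beta$ given the initial list and the moves so far. The conditional probability that $I=i$ and the next move is to $\beta^+$ equals $\theta\beta_i^+$. After that move, $I$ therefore has conditional law $\beta^+$. The same holds for $\beta^-$. The final weights are part of the output, so the tower property gives (2). There are at most $m$ rounds, each of cost $O(k^3)$. $\square$

## B Proofs of the Properties

### B.1 Exactness of VL

Let $\operatorname{cone}^\circ$ denote the interior, in $V$, of the cone generated by a set of vectors.

**Lemma 9** *Let $v_1,\dots,v_n$ be i.i.d., bounded and centered, with support spanning the $n$-dimensional space $V$. Then*
$$F(y)=\mathbb E\big[\,|\det(v_1,\dots,v_n)|\;\mathbf 1[y\in\operatorname{cone}^\circ(v_1,\dots,v_n)]\,\big]$$
*equals a constant $c>0$ for Lebesgue-almost every $y\in V$.*

*Proof.* For each $i$, consider the $n-1$ vectors $v_l$ with $l\ne i$. Let $G_i$ be their cone, $J_i$ the $(n-1)$-volume of their parallelepiped, and $\Pi_i$ the projection onto the orthogonal complement of their span.

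If $v_1,\dots,v_n$ are linearly independent, the facet $G_i$ has outward normal $-\Pi_iv_i/\|\Pi_iv_i\|$, and the absolute determinant equals $J_i\|\Pi_iv_i\|$. For smooth compactly supported $\phi$, the divergence theorem gives
$$|\det(v_1,\dots,v_n)|\int_{\operatorname{cone}^\circ(v_1,\dots,v_n)}\nabla\phi\,dy=-\sum_{i=1}^nJ_i\Big(\int_{G_i}\phi\,d\mathcal H^{n-1}\Big)\Pi_iv_i .$$
If the vectors are linearly dependent, the identity still holds, because for each $i$ either $J_i=0$ or $\Pi_iv_i=0$.

The $i$th term on the right is linear in $v_i$, with bounded coefficients that depend only on the other vectors. Its expectation is zero. Hence $\int F\,\nabla\phi\,dy=0$ for every $\phi$, so $F$ is constant almost everywhere. The determinant is nonzero with positive probability, so $F$ has positive integral over the unit ball and $c>0$. $\square$

**Restatement of Theorem 1** *For any classes, VL with the true posteriors stops almost surely and returns a lineup.*

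*Proof.* We first show that, when $D_0>0$,
$$\chi=1\iff -v_0+t\xi\in\operatorname{cone}^\circ(v_1,\dots,v_n)\ \text{ for all small }t>0. \tag{5}$$

Suppose $\chi=1$. For small $t>0$ we have $t\xi=\sum_{i\ge0}\beta_i(t)v_i$ with positive barycentric coordinates, and $\beta_0(0)=D_0/\sum_lD_l>0$. Dividing by $\beta_0(t)$ gives the right side of (5).

Conversely, suppose $-v_0+t\xi=\sum_{i\ge1}a_i(t)v_i$, where the affine functions $a_i$ are positive for small $t>0$. Then $t\xi/(1+\sum_ia_i(t))$ is a convex combination of $v_0,\dots,v_n$ with positive coefficients. The simplex contains $0,v_1,\dots,v_n$, so it is full-dimensional and this point is interior. Hence $\chi=1$.

Now fix $x_0$. For each $t>0$ the vector $-v_0+t\xi$ has a density, so Lemma 9 gives $\mathbb E\,F(-v_0+t\xi)=c$. For fixed decoys and $\xi$, the values of $t$ at which this vector lies in the open cone form an interval. The indicator therefore converges as $t\downarrow0$. Bounded convergence and (5) give
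$$\mathbb E[D_0\chi\mid x_0]=c\qquad\text{for every }x_0 .$$

So the algorithm stops almost surely. With $x_0=X$, the accepted tuple has density $D_0\bar\chi/c$ with respect to $\lambda^{n+1}$, where $\bar\chi=\mathbb E_\xi\chi$ is symmetric in the points. After shuffling, the joint density of the list and the event $I=i$ is
$$\frac{D_i\,\bar\chi}{(n+1)c}.$$
Thus $\Pr(I=i\mid Z)=D_i/\sum_lD_l$. These are the barycentric coordinates of the origin, which proves (2). $\square$

*Proof of Corollary 2.* By (1), $v(X)$ is centered under the conditional law of $X$ given $W$, almost surely. The preceding proof used nothing else about $\lambda$. Run VL with this conditional law in place of $\lambda$, returning $X$ alone if the conditional span is $\{0\}$. The procedure is measurable in $W$, since that span is the range of the conditional covariance matrix. Its output satisfies $\mathbb E[v(X)\mid W,Z]=0$. By (1), $(I,(W,Z))$ is a one-hot splitting. $\square$

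### B.2 Exactness and Cost of BL

Since $\mathbb E\,vv^\top=K/k-\pi\pi^\top$ and $K$ is doubly stochastic, Assumption 1 implies that $V$ is the whole hyperplane of vectors with coordinate sum zero. On $V$,
$$\gamma\,\mathrm{Id}\preceq\mathbb E\,vv^\top\preceq\tfrac1k\mathrm{Id}.$$
In particular $\gamma\le1/k\le1/2$.

**Lemma 10** *If $C_0$ is large enough, then $1-q\le\gamma/24$, and $o(B)\le\gamma/24$ for every good batch $B$.*

*Proof.* Fix $b\in V$ with $\|b\|\le2/\gamma$. The variable $\langle b,v(X)\rangle$ is centered, has variance at most $4/(k\gamma^2)$, and is bounded by $2/\gamma\le2/(k\gamma^2)$. By Bernstein's inequality, its mean over $N$ or more samples exceeds $1/8$ in absolute value with probability at most $2e^{-Nk\gamma^2/600}$.

Whenever $\hat\Sigma_H\succeq\frac\gamma2\mathrm{Id}$, each $b_i$ with $i\in H$ has norm at most $2/\gamma$. It is independent of the other half and of $B'$. A union bound and the matrix Chernoff bound show that both $1-q$ and $o(B)$ are at most
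$$2ke^{-N\gamma/8}+4Ne^{-Nk\gamma^2/600}.$$
We have $N\gamma\ge Nk\gamma^2\ge C_0\ln(1/\gamma)$, together with $k\le1/\gamma$ and $N\le2C_0\gamma^{-3}$. The bound is therefore at most $10C_0\gamma^{C_0/600-3}$. Since $\gamma\le1/2$, this is at most $\gamma/24$ for a large absolute constant $C_0$. $\square$

**Restatement of Theorem 3** *Under Assumption 1, BL with the true posteriors returns a lineup. On every input it uses $O(N/\gamma)=O(k^2\kappa^{-3}\log(k/\kappa))$ samples and $O(k^2N/\gamma)$ operations in expectation.*

*Proof.* Call one pass through lines 1–3 a trial.

*Step 1: the coin can be flipped.* Given a good $B$, draw a fresh batch $B''$ and report heads with probability
$$\frac\gamma{12}\Big(2\cdot\mathbf 1[B''\text{ is bad}]+\frac{10}\gamma\mathbf 1[B''\text{ overflows }B]\Big)\le1 .$$
The bias of this coin is $\gamma/12$ times the right side of (4). By Lemma 10 that right side is at most $1/2$. The factory with $A=12/\gamma$ thus produces $\zeta$ from $O(1/\gamma)$ fresh batches in expectation.

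*Step 2: the weights are admissible.* Let $B$ be good. Then $w_i'\in[7/8,2]$. Without overflow,
$$w_i\ge\tfrac12\cdot\tfrac78-\tfrac14=\tfrac3{16}.$$
With overflow, $2|\langle b_i,\bar v'\rangle|\le4/\gamma<\frac5\gamma\cdot\frac78$, so again $w_i\ge3/16$. In both cases
$$w_i\le\tfrac98(1+5/\gamma)+4/\gamma\le11/\gamma .$$
So the probability in line 3 lies in $[0,1]$.

*Step 3: the weights are balanced.* For a half $H$ of a good batch and any $y\in V$,
$$\sum_{i\in H}\langle b_i,y\rangle v_i=Ny .$$
The corrections in each half therefore cancel the sum of the other half, so $\sum_iu_iv_i=0$. This holds trivially for bad batches. For good $B$ we obtain
$$\sum_iw_iv_i=-4N\bar v',\qquad\sum_iw_i'v_i'=4N\bar v' ,$$
and the total is zero.

*Step 4: acceptance does not depend on the input.* For good $B$, equations (3) and (4) give $\mathbb E[s\mid B]=q$. Also $\mathbb E\,\bar v'=0$. Hence $\mathbb E[w_i\mid B]=q\,u_i$. This holds for bad $B$ too, since both sides vanish.

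Let $\rho_i(x)$ be the expectation of $u_i$ in a batch whose $i$th point is fixed to $x$. If $x$ is placed at position $i$ of $B$, its expected weight is $q\rho_i(x)$. If it is placed at position $i$ of $B'$, its expected weight is $q(2-\rho_i(x))$, because $B$ is good with probability $q$, independently of $B'$. Averaging over the $4N$ positions, a trial is accepted with probability exactly $\gamma q/11$, for every $x$.

*Step 5: the output is a lineup.* By Step 4, the accepted trial has the law of a single trial with input $X\sim\lambda$, conditioned on acceptance. Before conditioning, all $4N$ points are i.i.d., and $(B,B',\zeta)$ is independent of the uniform position $I$. After conditioning, the law of $I$ given $(B,B',\zeta)$ is therefore proportional to the weights. With Step 3 this gives (2) for the long list. Lemma 8 gives it for the output.

*Step 6: cost.* The expected number of trials is $11/(\gamma q)=O(1/\gamma)$. Apart from the factory, each uses $O(N)$ samples.

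In each trial, draw the uniform variable that decides line 3 first, and call the factory only if the trial would be accepted with $\zeta=0$. This does not change the output, since $\zeta=1$ can only lower weights. It lowers a weight by at most $9/16$ and leaves it at least $3/16$, so by a factor of at most $4$. A call is thus at most four times as likely as an acceptance. The expected number of calls is at most $4$, and each uses $O(N/\gamma)$ samples in expectation.

Processing a batch takes $O(Nk^2)$ operations. Thinning takes $O(Nk^3)$, which is $O(k^2N/\gamma)$. Phase 2 is an assignment problem and takes $O(k^3)$. $\square$

### B.3 Accuracy

**Restatement of Theorem 4** *After Phase 2, every one-hot splitting has accuracy at least $\psi(\alpha)$.*

*Proof.* Put $M_{ij}=k\beta_ip_j(z_i)$. Since $(I,Z)$ is label-free and determines $X$,
$$\Pr(I=i,\,Y=j\mid Z)=M_{ij}/k .$$
Since $Z$ is independent of $Y$, each column of $M$ sums to $1$. Moreover,
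$$\alpha=\frac1k\,\mathbb E\sum_i\max_jM_{ij},\qquad \Pr(T=Y)=\frac1k\,\mathbb E\max_\sigma\sum_iM_{i\sigma(i)}.$$

Fix $Z$ and assign each row to a column in which it is largest. Suppose column $j$ receives $n_j\ge1$ rows, whose entries in that column sum to $s_j\le1$. Keep the largest of these entries, which is at least $s_j/n_j$. The kept entries lie in distinct rows and columns, so they extend to a permutation.

For positive integers $m,r$ and $s\in[0,1]$,
$$\frac sr\ge\frac{(2m+1)s-r}{m(m+1)}. \tag{6}$$
Indeed, both sides are affine in $s$. The case $s=0$ is clear, and the case $s=1$ is $(r-m)(r-m-1)\ge0$.

Sum (6), with $(s,r)=(s_j,n_j)$, over the columns that received a row. Since $\sum_jn_j=k$,
$$\max_\sigma\sum_iM_{i\sigma(i)}\ge\frac{(2m+1)\sum_i\max_jM_{ij}-k}{m(m+1)} .$$
Take expectations, divide by $k$, and maximize over $m$. The choice $m=1$ gives the factor $3/2$. $\square$

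### B.4 Deterministic Splitting

The existence of some class-free statistic follows from Lyapunov's convexity theorem (see Dvoretzky et al., 1951, and Wang & Zhang, 2022, for simultaneous transport). Here the statistic must also be at most $k$-to-one.

**Restatement of Theorem 5** *Atomless classes admit a deterministic one-hot splitting with $Z$ uniform on $[0,1]$ and accuracy at least $\psi(\alpha)$.*

*Proof.* We ignore $\lambda$-null sets throughout. Call a Borel set $A$ *balanced* if $\int_Av\,d\lambda=0$. Call it a *tile* if there is a Borel map $g:A\to[0,\lambda(A)]$, injective on each part of some Borel partition of $A$ into at most $k$ parts, such that
$$\int_{\{g\le s\}}p\,d\lambda=s\pi\qquad(0\le s\le\lambda(A)). \tag{7}$$
Tiles are balanced. Steps 1–3 show that every balanced set $A$ of positive measure contains a tile of positive measure.

*Step 1: separating dimensions.* We partition $A$ into countably many pieces $S$ of positive measure, each with a linear subspace $L_S\subseteq\mathbb R^k$, so that $p(S)\subseteq L_S$ and
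$$\lambda(S\cap\{p\in L\})=0\quad\text{for every subspace }L\not\supseteq L_S .$$
Any set of positive measure contains such a piece: intersect it with $\{p\in L\}$, where $L$ has the least dimension for which the intersection has positive measure. A maximal disjoint family of pieces is countable and exhausts $A$.

*Step 2: surrounding the prior.* Draw $x_1,x_2,\dots$ independently from $\lambda$ conditioned on $A$. Almost surely the following hold.

(i) The vector $\pi$ lies in the convex hull of the $p(x_i)$. It is the mean of their law, so it lies in the relative interior of the convex hull of the support. The samples are dense in the support, so their convex hull has the same relative interior.

(ii) If $p(x_i)$ lies in the span of $\pi$ and finitely many other $p(x_l)$, then this span contains the subspace of the piece containing $x_i$. This follows from Step 1 by conditioning on the other samples.

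(iii) Each $p(x_i)$ lies in the support of the image under $p$ of $\lambda$ restricted to its piece.

Fix such a sequence. By Carathéodory's theorem for cones, after renumbering, $\pi=\sum_{i=1}^ra_ip(x_i)$ with all $a_i>0$ and the $p(x_i)$ linearly independent. So $r\le k$. Let $L$ be their span. For each $i\le r$, it is also the span of $\pi$ and the other $r-1$ vectors. By (ii) and (iii), for every $\delta>0$ the sets
$$A_i=\{x\in A:\ p(x)\in L,\ \|p(x)-p(x_i)\|\le\delta\}$$
have positive measure.

*Step 3: sweeping.* Take $\delta$ so small that the $A_i$ are disjoint, and that any vectors $y_i\in L$ with $\|y_i-p(x_i)\|\le\delta$ form a basis in which $\pi$ has positive coefficients.

Since $\lambda$ is atomless, the measure isomorphism theorem identifies $A_i$ with $[0,\lambda(A_i)]$ under Lebesgue measure. Let $f_i$ be $p$ in this coordinate, extended to $\mathbb R$ by the constant $p(x_i)$. Define $\Phi:\mathbb R^r\to L$ by
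$$\Phi(t)=\sum_{i=1}^r\int_0^{t_i}f_i .$$
Then $\Phi(t)-\Phi(t')=\sum_i(t_i-t_i')y_i$ for some $y_i\in L$ within $\delta$ of $p(x_i)$. So $\Phi$ differs from the linear isomorphism $t\mapsto\sum_it_ip(x_i)$ by a map with Lipschitz constant at most $\delta\sqrt r$. For small $\delta$, the contraction principle shows that $\Phi$ is a homeomorphism onto $L$.

Put $\tau(s)=\Phi^{-1}(s\pi)$, so that $\tau(0)=0$. For $s>s'$ we have
$$(s-s')\pi=\sum_i(\tau_i(s)-\tau_i(s'))\,y_i$$
with $y_i$ as above. Hence each $\tau_i$ is continuous and strictly increasing. Choose $\ell>0$ with $\tau_i(\ell)\le\lambda(A_i)$ for all $i$. On the part $[0,\tau_i(\ell)]$ of $A_i$, set $g=\tau_i^{-1}$. Then
$$\int_{\{g\le s\}}p\,d\lambda=\Phi(\tau(s))=s\pi\qquad(0\le s\le\ell).$$
Summing coordinates shows that the union of these $r$ parts has measure $\ell$. It is a tile.

*Step 4: exhaustion.* The whole space is balanced. Remove tiles one at a time, each with at least half the supremum of the measures of the tiles still available. What remains at the end is balanced. If it had positive measure, it would contain a tile of some measure $\ell>0$. The process would then have removed infinitely many disjoint tiles of measure at least $\ell/2$, which is impossible.

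Lay the intervals of the tiles end to end in $[0,1]$. Let $Z$ be the resulting value of $g(X)$, and let $I\in[k]$ name the part of its tile that contains $X$. Since $p_j\lambda=P_j/k$, equation (7) says that $Z$ is uniform under every class. The map $x\mapsto(I,Z)$ is injective, and the inverse of an injective Borel map is Borel. So $(I,Z)$ is a one-hot splitting. Phase 2 is deterministic, and Theorem 4 gives the accuracy. $\square$

## C Proofs of the Limits

**Restatement of Theorem 6** *For $2\le h\le k$, some atomless classes with $\alpha=h/k$ force accuracy at most $\psi(\alpha)+2/k$ and at least $k$ code values.*

*Proof.* Let $U_1,\dots,U_k$ be the uniform laws on disjoint cubes $A_1,\dots,A_k$. We take $P_j=\sum_iM_{ij}U_i$, with $M$ chosen as follows.

Divide the cubes into $h$ groups whose sizes $n_j$ equal $m$ or $m+1$, where $m=\lfloor k/h\rfloor$. For $j\le h$, column $j$ is uniform on group $j$. These columns are linearly independent. Every neighborhood of $\pi$ in the simplex spans $\mathbb R^k$, so we can complete $M$ to an invertible matrix with probability vectors arbitrarily close to $\pi$. Since every $n_j<k$, we can make their entries smaller than both $2/k$ and $\min_j1/n_j$. Then
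$$\alpha=\frac1k\sum_i\max_jM_{ij}=\frac hk .$$

Consider any label-free, lossless and class-free pair $(T,Z)$. Let $Q$ be the law of $Z$, and let $Q_i$ be its law given $X\in A_i$. Then $\sum_iM_{ij}(Q_i-Q)=0$ for every $j$. Invertibility gives $Q_i=Q$ for all $i$.

Put $G_{it}=\Pr(T=t\mid X\in A_i)$. Losslessness gives $G_{it}\le Q\{z:R_t(z)\in A_i\}$, and so
$$\sum_iG_{it}\le1\qquad\text{for every }t.$$
The entries of $G$ sum to $k$, so $T$ takes at least $k$ values. For a one-hot splitting,
$$\Pr(T=Y)=\frac1k\sum_t\sum_iM_{it}G_{it}\le\frac1k\sum_t\max_iM_{it}\le\frac1k\sum_{j\le h}\frac1{n_j}+\frac2k .$$
Finally, (6) is an equality when $s=1$ and $r\in\{m,m+1\}$. Hence
$$\frac1k\sum_{j\le h}\frac1{n_j}=\frac{(2m+1)\alpha-1}{m(m+1)}\le\psi(\alpha).\qquad\square$$

*Proof of Theorem 7.* (1) For each $i$, choose $j(i)\ne i$ maximizing $C_{ij}$. Fix a class $l$. For $i\ne l$, let $E_i$ be the event that coordinate $i$ ranks first once coordinates $l$ and $j(i)$ are deleted. Then
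$$C_{i,j(i)}\le\Pr(E_i\mid Y=j(i))=\Pr(E_i\mid Y=l).$$
The equality is trivial if $j(i)=l$, and follows from selectivity otherwise.

On $E_i$, coordinate $i$ ranks first or second among the coordinates other than $l$. So at most two of the events $E_i$ occur at once, and $\sum_{i\ne l}C_{i,j(i)}\le2$. Summing over $l$ gives $(k-1)\sum_iC_{i,j(i)}\le2k$.

(2) Pair each class $j$ with a twin $j'$. With the $U_j$ as above, let $P_j=(1-\varepsilon)U_j+\varepsilon U_{j'}$. The Bayes rule has error $\varepsilon$ in each class. Since $P_{j'}\ge\frac\varepsilon{1-\varepsilon}P_j$, every label-free predictor has $C_{jj'}\ge\frac\varepsilon{1-\varepsilon}C_{jj}$. Part (1) gives
$$\frac1k\sum_jC_{jj}\le\frac{2(1-\varepsilon)}{(k-1)\varepsilon}.$$

(3) Let $C$ be the confusion matrix of the given classifier. Each column of $C-\mathrm{Id}$ has $\ell_1$ norm at most $2\varepsilon$. By the Neumann series, $C$ is invertible and each column of $C^{-1}$ has $\ell_1$ norm at most $1/(1-2\varepsilon)$. These columns sum to $1$, so their entries are at least $-\varepsilon/(1-2\varepsilon)$. Therefore
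$$G=\frac{(1-2\varepsilon)C^{-1}+\varepsilon\mathbf 1\mathbf 1^\top}{1+(k-2)\varepsilon}$$
has nonnegative entries and columns that sum to $1$.

When the classifier predicts $j$, output $S=e_i$ with probability $G_{ij}$. The resulting confusion matrix is
$$GC=\frac{(1-2\varepsilon)\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^\top}{1+(k-2)\varepsilon}.$$
Its off-diagonal entries are all equal, so $S$ is selective. Its diagonal entries equal the stated accuracy. $\square$
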